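\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Necessity and rigidity of hidden hyperplane convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Blekherman, Dey and Sun proved that, under hidden hyperplane convexity (HHC), the convex hull of a set defined by strict quadratic inequalities is cut out by good aggregations. Since HHC depends only on the span $L$ of the homogenized forms, their conclusion holds for every system chosen from $L$, in every affine chart. We ask whether this conclusion in turn forces HHC. We prove that it does whenever the forms have no common nontrivial real zero, and in particular whenever $L$ contains a positive definite form. For a generic $L$ containing a form with one negative eigenvalue, each of the two properties holds exactly when $\dim L\le2$, or $\dim L=3$ and $L$ contains a positive definite form. In dimension at least four we prove a rigidity theorem for all spaces with HHC. It implies that, under a nondegeneracy assumption, the good aggregations form a convex cone, which is the part of an explicit hyperbolicity cone lying in the nonnegative orthant. This is false in dimension three.
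\end{abstract}

\maketitle

\section{Introduction}

An \emph{aggregation} of a system of inequalities is a nonnegative combination of them. For linear systems, Farkas' lemma says that aggregations account for every valid inequality and certify infeasibility. For a set $S$ defined by strict quadratic inequalities, one may hope that $\conv(S)$ is cut out by the \emph{good} aggregations. These are the aggregations that are valid on $\conv(S)$ and whose matrices have at most one negative eigenvalue.

Yildiran \cite{Y} proved this for two inequalities. Dey, Mu\~noz and Serrano \cite{DMS} proved it for three inequalities with a positive definite linear combination (PDLC). They also gave a counterexample with four inequalities and one without PDLC, and asked for a better understanding of the role of PDLC. Blekherman, Dey and Sun \cite{BDS} derived both theorems from \emph{hidden hyperplane convexity} (HHC), which requires the homogenized quadratic map to send every linear hyperplane to a convex set. They gave a family with HHC and arbitrarily many forms, and used diagonal forms to show that HHC is not necessary for an individual system. Blekherman and Dunbar \cite{BD} found further systems of three inequalities, without PDLC, for which aggregations suffice.

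All of these results give sufficient conditions. But HHC proves more than a statement about one system. It is a property of the linear span of the forms, and it does not depend on which hyperplane is placed at infinity. So it gives the convex hull of \emph{every} system in the span, in \emph{every} affine chart. We call a space of forms with this last property \emph{exact}, and ask:
\begin{center}
\emph{Does every exact space satisfy HHC?}
\end{center}
In other words, is HHC the weakest hypothesis with these two invariances under which aggregations give the convex hull? We answer this question for spaces without common real zeros, and then use the proof to find out what HHC requires of a space.

\begin{itemize}
\item \emph{Necessity.} If the forms have no common nontrivial real zero, then exactness is equivalent to HHC (Theorem~\ref{thm:converse}). This covers every space with PDLC. Some hypothesis on the common zeros is needed.

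\item \emph{Generic spaces.} Among generic spaces that contain a form with one negative eigenvalue, the exact ones are precisely those treated in \cite{Y} and \cite{DMS} (Corollary~\ref{cor:generic}). So the failure seen in the two counterexamples of \cite{DMS} is typical.

\item \emph{Rigidity and convexity.} In a space with HHC of dimension at least four, a smooth point of the determinantal hypersurface with one negative eigenvalue forces a variable to split off (Theorem~\ref{thm:rigid}). We deduce that the good aggregations form a convex cone, provided that PDLC holds or one of them is nonsingular, and we identify this cone (Theorem~\ref{thm:convex}). This gives an algebraic condition under which finitely many aggregations suffice.
\end{itemize}

Some of our tools have precedents. Detecting nonconvexity of a quadratic image on the kernel of a semidefinite combination is the boundary test of \cite{DGVP}. What we need is a version that produces a system whose convex hull is not given by aggregations (Proposition~\ref{prop:obstruction}). The case in which the obstruction lies in the kernel of a form generalizes \cite[Example 2.11]{BDS}. Rotating a rank-one decomposition is a device of Sturm and Zhang \cite{SZ}. The connection between hidden convexity and the multiplicity of the extreme eigenvalue is developed in \cite{GJK,Sh}; for HHC it is the second eigenvalue that matters. Connectedness of the set of good aggregations was studied for three quadrics in \cite{BD}.

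Section~\ref{sec:main} states the results and gives examples, and Section~\ref{sec:open} lists open questions. The proofs occupy Sections~\ref{sec:converse}--\ref{sec:convex}.

\section{Main Results}\label{sec:main}

\subsection{Notation and preliminaries}

Throughout, $n\ge3$, $V=\R^{n+1}$, and $L$ is a linear space of real symmetric $(n+1)\times(n+1)$ matrices, which we also call forms. We write $P(x)=x^\top Px$ and $P(x,y)=x^\top Py$, and we regard $Px$ as the linear form $P(x,\cdot)$. The number of negative eigenvalues of $P$ is $\nu(P)$, and $\langle P,X\rangle=\tr(PX)$. Hyperplanes are linear unless stated otherwise.

\begin{enumerate}
\item The quadratic map $\varphi:V\to L^*$ is given by $\varphi(x)(P)=P(x)$. The space $L$ satisfies \emph{HHC} if $\varphi(H)$ is convex for every hyperplane $H\subset V$. It satisfies \emph{PDLC} if it contains a positive definite form.

\item The set of common zeros is $Z=\{z\in V\setminus\{0\}:\varphi(z)=0\}$. We call $Z$ \emph{regular} if $Pz\ne0$ for all $z\in Z$ and all nonzero $P\in L$. The hyperplanes $\ker(Pz)$ are then called \emph{tangent} to $Z$. Under PDLC, $Z$ is empty.

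\item A \emph{chart} is a set $\A=\{x\in V:g(x)=1\}$, where $g$ is a nonzero linear form. The standard chart has $g=x_{n+1}$. A \emph{system} in $L$ is a finite family $Q_1,\dots,Q_m\in L$. Given a system, a chart and $\lambda\in\R^m_+$, put $Q_\lambda=\sum_i\lambda_iQ_i$ and
\[
S=\{x\in\A:Q_i(x)<0\text{ for all }i\},\qquad S_\lambda=\{x\in\A:Q_\lambda(x)<0\}.
\]

\item A form $P\in L$ is \emph{good for $S$} if $\nu(P)\le1$ and $P<0$ on $\conv(S)$. We let $\Omega$ be the set of $\lambda\in\R^m_+\setminus\{0\}$ for which $Q_\lambda$ is good for $S$.

\item $D$ denotes the determinant, viewed as a polynomial on $L$.
\end{enumerate}

\begin{definition}
The space $L$ is \emph{exact} if
\begin{equation}\label{eq:hull}
\conv(S)=\bigcap_{\lambda\in\Omega}S_\lambda
\end{equation}
for every system in $L$ and every chart. An intersection over $\Omega=\emptyset$ is understood to be $\A$.
\end{definition}

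Both exactness and HHC pass to subspaces. In this language, the earlier results read as follows.

\begin{theorem}[Blekherman, Dey and Sun]\label{thm:BDS}
If $L$ satisfies HHC, then $L$ is exact. HHC holds if $\dim L\le2$, and if $\dim L=3$ and PDLC holds.
\end{theorem}

Indeed, after a change of coordinates, \eqref{eq:hull} is \cite[Theorem 2.9]{BDS} when $\emptyset\ne\conv(S)\ne\A$, and it is trivial when $\conv(S)=\A$. If $S=\emptyset$ and $\varphi(V)$ is convex, then some $Q_\lambda$ with $\lambda\neq0$ is positive semidefinite \cite[Proposition 2.13]{BDS}, which again gives \eqref{eq:hull}. HHC makes $\varphi(V)$ convex because any two vectors lie in a hyperplane. The second sentence of the theorem is \cite[Corollary 2.7]{BDS}.

\subsection{Hidden hyperplane convexity is necessary}

\begin{theorem}\label{thm:converse}
If $Z=\emptyset$, then $L$ is exact if and only if it satisfies HHC. More generally, if $L$ is exact and $Z$ is regular, then $\varphi(H)$ is convex for every hyperplane $H$ that is not tangent to $Z$.
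\end{theorem}

The proof is in Section~\ref{sec:converse}. For generic $L$ the set $Z$ is regular, and the tangent hyperplanes form a set of dimension less than $n$. So a generic exact space has convex image on almost every hyperplane.

The next two examples explain the form of the statement.

\begin{example}[All charts and all systems are needed]
The space of diagonal forms satisfies \eqref{eq:hull} in the standard chart, but does not satisfy HHC \cite[Theorem 2.12 and Example 2.4]{BDS}. By Theorem~\ref{thm:converse}, \eqref{eq:hull} fails in some other chart.

Infeasible systems cannot be left out either. Let $L$ be the space of Hermitian forms on $\mathbb C^2=\R^4$. Multiplication by a suitable unit complex number moves any vector into any real hyperplane $H$. Hence $\varphi(H)=\varphi(V)$, which is the boundary of a Lorentz cone, and HHC fails. If $S\ne\emptyset$, then all $Q_i$ are negative at some $x\in\ker g$. For $a\in\A$ and large $\tau$ we get $a\pm\tau x\in S$, so $\conv(S)=\A$ and \eqref{eq:hull} holds.
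\end{example}

\begin{example}[An exact space without HHC]\label{ex:zeros}
In the variables $t,x_1,x_2,x_3,y_1,y_2$, let
\[
L=\spn(tx_1+y_1^2,\ tx_2+y_1y_2,\ tx_3+y_2^2).
\]
The image of the hyperplane $t=0$ is not convex. Any other hyperplane $H$ has an equation $c^\top x=w(t,y)$, and its points with $t\ne0$ are dense in it. The closed cone $\overline{\varphi(H)}\subseteq\R^3$ is therefore invariant under translation by $c^\perp$, so it is convex.

We check that $L$ is exact. Since $\varphi$ is onto, \eqref{eq:hull} holds when $S=\emptyset$. Otherwise let $a\in\A\setminus\conv(S)$, and choose a linear form $h$ with $h(a)=0$ and $h>0$ on $S$. As in the previous example, the $Q_i$ are never all negative on $\ker g$. Hence they are never all negative on $\ker(h+\delta g)$ for $\delta>0$. For all small $\delta>0$ this hyperplane differs from $t=0$, so separation gives a convex combination of the $Q_i$ that is positive semidefinite on it. Letting $\delta\to0$, we get one that is positive semidefinite on $\ker h$. It is nonnegative at $a$, and it is good because $S$ lies on one side of $\ker h$.
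\end{example}

\subsection{Generic spaces}

We say that $L$ has \emph{no linear syzygy} if, for a basis $(Q_i)$ of $L$, the cubics $x_jQ_i(x)$ are linearly independent.

\begin{theorem}\label{thm:generic}
Suppose that $L$ contains a nonsingular form with exactly one negative eigenvalue.
\begin{enumerate}
\item If $\dim L=3$ and the complex projective curve $D=0$ is smooth, then exactness, HHC and PDLC are equivalent.
\item If $\dim L=4$, $D$ is irreducible over $\mathbb C$, and $L$ has no linear syzygy, then $L$ is not exact.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:generic}
For each $m$ and $n\ge3$, the following holds for all tuples $(Q_1,\dots,Q_m)$ outside a proper algebraic subset. If $L=\spn(Q_1,\dots,Q_m)$ contains a form with exactly one negative eigenvalue, then
\[
L\text{ is exact}\iff L\text{ satisfies HHC}\iff m\le2,\text{ or }m=3\text{ and PDLC holds}.
\]
\end{corollary}

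If $L$ contains no such form, then no nonempty $S$ has any good aggregation. Part (1) of the theorem is consistent with \cite{BD}, whose positive results without PDLC place conditions on the particular system and chart. Both statements are proved in Section~\ref{sec:rigid}.

\subsection{Rigidity in dimension at least four}

From here on we make no genericity assumption. Call $Q\in L$ \emph{simple} if $\nu(Q)=1$ and $\ker Q=\R u$ for some $u$ with $\varphi(u)\ne0$. Equivalently, $\nu(Q)=1$, $D(Q)=0$ and $\nabla D(Q)\ne0$.

\begin{theorem}\label{thm:rigid}
Suppose that $L$ satisfies HHC and $\dim L\ge4$. If $Q\in L$ is simple with kernel $\R u$, then $Lu=\{Pu:P\in L\}$ is one-dimensional. Thus there is a decomposition $V=\R u\oplus W$ that is orthogonal for every form in $L$.
\end{theorem}

For instance, suppose in addition that $L$ contains the identity. If the second smallest eigenvalue of some matrix in $L$ is simple, then its eigenvector is an eigenvector of every matrix in $L$. Theorem~\ref{thm:rigid} is also proved in Section~\ref{sec:rigid}.

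\subsection{The cone of good aggregations}

Having at most one negative eigenvalue is not a convex condition, so there is no evident reason for a sum of good aggregations to be good. Rigidity supplies one.

Recall that a homogeneous polynomial $p$ on $L$ is \emph{hyperbolic} with respect to $G$ if $p(G)\ne0$ and $\tau\mapsto p(P+\tau G)$ has only real roots for every $P\in L$. The component of $\{p\ne0\}$ containing $G$ is then convex \cite{Ga}. We call its closure a \emph{hyperbolicity cone} of $p$.

When $D\not\equiv0$, let $d$ be the greatest common divisor of the $n\times n$ minors, viewed as real polynomials on $L$. Let $\ell_1,\dots,\ell_k$ be the real linear factors of $D$ of odd multiplicity, and put
\[
p_L=d\,\ell_1\cdots\ell_k.
\]

\begin{theorem}\label{thm:convex}
Suppose that $L$ satisfies HHC and $\dim L\ge4$. Consider a system in $L$ with $S\ne\emptyset$ and $\Omega\ne\emptyset$. Assume that $L$ satisfies PDLC, or that some nonsingular form in $L$ is good for $S$. Then $p_L$ is hyperbolic, and it has a hyperbolicity cone $\Lambda$ such that
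\[
\Omega\cup\{0\}=\{\lambda\in\R^m_+:Q_\lambda\in\Lambda\}.
\]
In particular, every sum of good aggregations is good.
\end{theorem}

The proof is in Section~\ref{sec:convex}. Together with \eqref{eq:hull}, the theorem reduces membership in $\conv(S)$ to one hyperbolic program in $m$ variables. Namely, $x\in\A$ lies in $\conv(S)$ if and only if
\[
\max\Big\{Q_\lambda(x):\ \lambda\ge0,\ \sum_i\lambda_i=1,\ Q_\lambda\in\Lambda\Big\}<0 .
\]
It also gives a finiteness result which, unlike \cite[Theorem 2.18]{BDS}, imposes no definiteness condition on triples of constraints.

\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{thm:convex}, suppose that $D$ has no repeated real irreducible factor of degree at least two. Then $\Omega\cup\{0\}$ is polyhedral, and finitely many good aggregations define $\conv(S)$.
\end{corollary}

\begin{proof}
An irreducible factor of $d$ divides $D$ and all its partial derivatives, so it is a repeated factor of $D$. Hence $p_L$ is a product of linear forms and $\Lambda$ is polyhedral. In \eqref{eq:hull} it is enough to use the extreme rays of $\Omega\cup\{0\}$.
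\end{proof}

\begin{example}[The dimension and nondegeneracy assumptions are needed]
With $\sigma=x_2^2+\dots+x_n^2$, consider the system of \cite[Example 2.21]{BDS} in the standard chart:
\[
f_1=1-x_1^2+\sigma,\qquad f_2=x_1^2+5x_1-4+\sigma,\qquad f_3=-x_1-\sigma .
\]
It satisfies PDLC, hence HHC. The set $S$ is nonempty, and $x_1<-1$ on $S$. It follows that $f_1+f_3=1-x_1-x_1^2$ and $f_2+f_3=x_1^2+4x_1-4$ are good. However,
\[
2(f_1+f_3)+(f_2+f_3)=-(x_1-1)^2-1
\]
has two negative eigenvalues. So $\Omega$ is not convex.

Now add $f_4=y_1y_2+y_3y_4$ in four new variables. This form takes every real value on every affine hyperplane of $\R^4$. So the image of a hyperplane under the four forms is the product of $\R$ with the image, under the first three, of a hyperplane or of the whole space. Thus HHC holds and the span has dimension four. Good aggregations have $\lambda_4=0$, so $\Omega$ is still not convex.
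\end{example}

\begin{example}[Every linear matrix inequality occurs]\label{ex:lmi}
Let $A_1,\dots,A_m$ be symmetric $r\times r$ matrices, and let $f_i(X)=\tr(X^\top A_iX)-1$ for $X\in\R^{r\times3r}$. Then
\[
\Omega\cup\{0\}=\Big\{\lambda\ge0:\sum_i\lambda_iA_i\succeq0\Big\}.
\]
Such functions are a standard source of hidden convexity \cite{Be}, and they satisfy HHC as well. To see this, we show that the image of a hyperplane $\tr(B^\top X)+\beta t=0$ under $(X,t)\mapsto(XX^\top,t^2)$ is closed under addition.

Take two points $z_i=(X_i,t_i)$ of the hyperplane. Replacing them by $z_1\cos\theta+z_2\sin\theta$ and $z_2\cos\theta-z_1\sin\theta$ preserves the sum of their images, so we may assume $t_2=0$. Choose an orthogonal matrix $U$ such that the rows of $X_2U$ are orthogonal to those of $X_1$ and $B$. Then $(X_1+X_2U,t_1)$ lies in the hyperplane and maps to the required sum.
\end{example}

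\section{Conclusions and open questions}\label{sec:open}

For spaces without common real zeros, no weaker hypothesis with the same invariances can replace HHC in the theorem of \cite{BDS}. Any improvement has to use the particular system or the particular chart. We have not characterized exactness for arbitrary $Z$. Example~\ref{ex:zeros} shows that exceptional hyperplanes must then be allowed.

\begin{question}
If $L$ is exact, is $\overline{\varphi(H)}$ convex for almost every hyperplane $H$, with no assumption on $Z$?
\end{question}

Theorem~\ref{thm:convex} and Example~\ref{ex:lmi} place the cones of good aggregations between spectrahedral cones and hyperbolicity cones. According to the recent preprint \cite{OA}, these two classes differ.

\begin{question}
In Theorem~\ref{thm:convex}, is $\Omega\cup\{0\}$ always spectrahedral?
\end{question}

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

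We first collect some standard facts about forms with one negative eigenvalue.

\begin{lemma}\label{lem:basic}
Let $\nu(Q)=1$ and $Q(e)<0$.
\begin{enumerate}
\item[(a)] $Q$ is positive semidefinite on $\ker(Qe)$, and its zero set there is $\ker Q$. Moreover, $Q(e)Q(x)\le Q(e,x)^2$ for all $x$.
\item[(b)] If $Q(v)=0$ and $Qv\ne0$, then $Q$ is positive semidefinite on $\ker(Qv)$, and its zero set there is $\ker Q+\R v$.
\item[(c)] Suppose $Q<0$ on $S$ and $e\in S$. Then $Q$ is good for $S$ if and only if $Q(e,x)<0$ for all $x\in S$.
\item[(d)] Let $S\ne\emptyset$, and let $\Gamma\subseteq L$ be a connected set of forms that are negative on $S$ and have $\nu\le1$. If one member of $\Gamma$ is good for $S$, then all are.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The decomposition $V=\R e\oplus\ker(Qe)$ is orthogonal for $Q$, which gives the first claim. The inequality follows by evaluating $Q$ at $x-\frac{Q(e,x)}{Q(e)}e$.

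(b) If $Q(x)<0$ and $Q(x,v)=0$, then (a) with $e=x$ gives $Qv=0$. So the restriction is positive semidefinite. A vector $x\in\ker(Qv)$ is a zero of it if and only if $Qx$ vanishes on $\ker(Qv)$, that is, $Qx\in\R Qv$.

(c) By (a), $\{Q<0\}$ is the union of two disjoint open convex cones, distinguished by the sign of $Q(e,\cdot)$.

(d) For $e,x\in S$, the function $P\mapsto P(e,x)$ has no zero on $\Gamma$ by (a). Now apply (c).
\end{proof}

The next proposition is the source of all our necessary conditions. It turns a failure of the S-lemma on one subspace into a failure of \eqref{eq:hull}.

\begin{proposition}\label{prop:obstruction}
Let $Q\in L$ have $\nu(Q)=1$ and be positive semidefinite on a hyperplane $H$. Let $N$ be the subspace $\{x\in H:Q(x)=0\}$. Suppose that $P_1,\dots,P_k\in L$ satisfy:
\begin{enumerate}
\item[(i)] $\max_jP_j(x)>0$ for all nonzero $x\in N$;
\item[(ii)] there is a nonzero $X\succeq0$ with range in $N$ such that $\langle P_j,X\rangle\le0$ for all $j$.
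\end{enumerate}
Then there is a chart in which, for all small $\varepsilon>0$, the system $Q+\varepsilon P_1,\dots,Q+\varepsilon P_k$ defines a nonempty bounded set $S$ for which \eqref{eq:hull} fails. In particular, $L$ is not exact.
\end{proposition}

\begin{proof}
Choose $e$ with $Q(e)=-1$, and write $H=\ker h$ with $h(e)=1$. We use the chart defined by $g=-Qe$. Then $e\in S$ for small $\varepsilon$. We first bound $\conv(S)$, and then find a point that violates these bounds but satisfies every aggregation with $\nu\le1$.

\emph{Bounds on the convex hull.} The form
\[
M(x)=Q\big(x-h(x)e\big)+h(x)^2=Q(x)+2g(x)h(x)
\]
satisfies $M\ge h^2$ and vanishes exactly on $N$. By (i) and compactness of the unit sphere, there are $t,c>0$ such that $tM(x)+\max_jP_j(x)\ge c\|x\|^2$ on $V$. Let $\varepsilon\le1/(2t)$. For $x\in S$,
\[
0>M(x)-2h(x)+\varepsilon\max_jP_j(x)\ge\tfrac12h(x)^2-2h(x)+c\varepsilon\|x\|^2 .
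\]
The right side is convex, so it is negative on $\conv(S)$. We have $2h-\frac12h^2\le\min(2h,2)$, and $\|x\|$ is bounded away from zero on $\A$. So there is $c_1>0$, independent of $\varepsilon$, with
\begin{equation}\label{eq:bounds}
h(x)\ge c_1\varepsilon\quad\text{and}\quad\varepsilon\|x\|^2\le2/c\qquad\text{for all }x\in\conv(S).
\end{equation}

\emph{Aggregations with $\nu\le1$.} Write $X=YY^\top$ with $Y$ of full column rank. After multiplying $Y$ on the right by an orthogonal matrix, all columns except the first lie in $\ker g$. Thus
\[
X=yy^\top+\sum_iw_iw_i^\top,\qquad 0\ne y\in N,\quad w_i\in N\cap\ker g .
\]
By Lemma~\ref{lem:basic}(a), $N\cap\ker g\subseteq\ker Q$.

Up to scaling, every aggregation has the form $Q'=Q+\varepsilon P$ with $P\in\conv\{P_1,\dots,P_k\}$. All estimates below are uniform in $P$. For small $\varepsilon$ we have $Q'(e)\le-\frac12$. If $\nu(Q')\le1$, then Lemma~\ref{lem:basic}(a) gives $Q'(e)\,\varepsilon P(w_i)\le\varepsilon^2P(e,w_i)^2$. Hence $P(w_i)\ge-2\varepsilon P(e,w_i)^2$, and (ii) yields
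\begin{equation}\label{eq:y}
P(y)\le-\sum_iP(w_i)\le c_2\varepsilon
\end{equation}
for a constant $c_2$. There are two cases.

\begin{itemize}
\item Suppose $g(y)\ne0$. Rescale $y$ so that $g(y)=1$, which only changes $c_2$. Then $Q(y)=h(y)=0$ and $Q(e,y)=-1$. For $\delta=\varepsilon^{3/2}$, \eqref{eq:y} gives
\[
Q'(y+\delta e)=-2\delta-\delta^2+\varepsilon P(y)+O(\varepsilon\delta)\le-2\varepsilon^{3/2}+O(\varepsilon^2)<0 .
\]
The point $x=(y+\delta e)/(1+\delta)$ of $\A$ has $h(x)<\varepsilon^{3/2}$.

\item Suppose $g(y)=0$. Then $y\in\ker Q$, and the point $x=e+\varepsilon^{-3/4}y$ of $\A$ satisfies
\[
Q'(x)=-1+\varepsilon P(e)+2\varepsilon^{1/4}P(e,y)+\varepsilon^{-1/2}P(y)\le-1+O(\varepsilon^{1/4})<0 .
\]
Here $\varepsilon\|x\|^2\to\infty$ as $\varepsilon\to0$.
\end{itemize}
In both cases, for small $\varepsilon$, the point $x$ lies in $S_\lambda$ for every $\lambda\in\Omega$ and violates \eqref{eq:bounds}.
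\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Theorem~\ref{thm:BDS}, it suffices to prove the second statement. Let $H=\ker h$ be a hyperplane that is not tangent to $Z$. If $H$ contains some $z\in Z$, then $\varphi|_H$ is a submersion at $z$. The cone $\varphi(H)$ then contains a neighborhood of $0$, so it equals $L^*$.

Assume now that $H\cap Z=\emptyset$, so that $\varphi(H)$ is a closed cone. Suppose for contradiction that there is a point $\xi\in\conv\varphi(H)\setminus\varphi(H)$. We will move $H$ until Proposition~\ref{prop:obstruction} applies.

Choose a closed cube in $L^*$ centered at $\xi$ and disjoint from $\varphi(H)$, and let $C$ be the interior of the cone it generates. Let $C'$ be the closed cone generated by a smaller concentric cube. Then $\overline C\cap\varphi(H)=\{0\}$ and $C'\setminus\{0\}\subseteq C$. Write
\[
C'=\{\eta\in L^*:\eta(P_j)\le0,\ j=1,\dots,k\}
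\]
with nonzero $P_j\in L$, and put $\Pi=\conv\{P_1,\dots,P_k\}$. Every $P\in\Pi$ has $\xi(P)<0$. Since $\xi\in\conv\varphi(H)$,
\begin{equation}\label{eq:neg}
\text{every $P\in\Pi$ takes a negative value on $H$.}
\end{equation}

The set $U=\varphi^{-1}(C)$ is defined by a finite system of strict inequalities from $L$. Consider this system in the chart $h=1$, so that $S=U\cap\{h=1\}$. The set $S$ is bounded. Otherwise there would be a unit vector $x\in H$ with $\varphi(x)\in\overline C$, and then $x\in H\cap Z$. Exactness therefore provides a good aggregation $G$. As a linear function on $L^*$ it is negative on $C$. By Farkas' lemma we may rescale it so that $G\in\Pi$, and then $\nu(G)=1$ by \eqref{eq:neg}.

Choose $e$ with $G(e)<0$, taking $e\in S$ if $S\ne\emptyset$, and put $h_1=-Ge$. By Lemma~\ref{lem:basic}, $h_1>0$ on $S$, and $G$ is positive semidefinite on $\ker h_1$. By \eqref{eq:neg}, $h_1$ is not a multiple of $h$. So
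\[
H_s=\ker\big((1-s)h+sh_1\big),\qquad 0\le s\le1,
\]
is a continuous family of hyperplanes. Every point of $U$ is a nonzero multiple of a point of $S$, so $H_s\cap U=\emptyset$.

We also have $H_s\cap Z=\emptyset$. Indeed, let $z\in Z$, scaled so that $h(z)=1$. Since $Z$ is regular, $\varphi$ is a submersion at $z$. As $0\in\overline C$, it follows that $z\in\overline S$, and so $h_1(z)\ge0$. Equality would give $Gz=0$ by Lemma~\ref{lem:basic}(a), contrary to regularity.

Consequently $\varphi(x)\notin C'$ for nonzero $x\in H_s$. That is,
\begin{equation}\label{eq:pos}
\max_jP_j(x)>0\qquad\text{for all nonzero }x\in H_s\text{ and all }s\in[0,1].
\end{equation}
The function
\[
\mu(s)=\max_{P\in\Pi}\ \min\{P(x):x\in H_s,\ \|x\|=1\}
\]
is continuous, with $\mu(0)<0$ and $\mu(1)\ge0$. Fix $s$ with $\mu(s)=0$. Then some $Q\in\Pi$ is positive semidefinite on $H_s$, and $\nu(Q)=1$ by \eqref{eq:neg}. By the minimax theorem, there is also a matrix $X\succeq0$ of trace one, with range in $H_s$, such that $\langle P_j,X\rangle\le0$ for all $j$. In particular $\langle Q,X\rangle\le0$, so $Q$ vanishes on the range of $X$. Together with \eqref{eq:pos}, this verifies the hypotheses of Proposition~\ref{prop:obstruction} for $Q$ and $H_s$. Hence $L$ is not exact, a contradiction.
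\end{proof}

\section{Simple forms, rigidity and generic spaces}\label{sec:rigid}

Suppose that $\ker Q=\R u$, and let $W$ be a complement of $\R u$. Write $Q_W,P_W$ for the restrictions to $W$, and let $b_W$ be the restriction of $b=Pu$. Taking a Schur complement gives, up to a positive constant and for small $\tau$,
\begin{equation}\label{eq:schur}
D(Q+\tau P)=\det(Q_W+\tau P_W)\Big(\tau P(u)-\tau^2\,b_W^\top(Q_W+\tau P_W)^{-1}b_W\Big).
\end{equation}
The gradient of $D$ vanishes at forms of corank at least two. Hence $\nabla D\ne0$ at a singular form $Q$ exactly when $\ker Q=\R u$ with $\varphi(u)\ne0$. The tangent space to $D=0$ at $Q$ is then
\[
T=\{P\in L:P(u)=0\}.
\]
We will use several times that an algebraic set of codimension at least two does not disconnect a connected open set.

\subsection{Two consequences of exactness}

In this subsection $L$ is exact, and $Q\in L$ is simple with kernel $\R u$.

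\begin{lemma}\label{lem:plane}
Let $P\in T$, and let $v$ satisfy $Q(v)=P(v)=0$ and $P(u,v)\ne0$. Then $R(v)\ge0$ for every $R\in L$ with $R(u)=1$.
\end{lemma}

\begin{proof}
Suppose not, and scale $v$ so that $R(v)=-1$. Note that $v\notin\R u$. By Lemma~\ref{lem:basic}(b), $Q$ is positive semidefinite on $\ker(Qv)$, with zero set $N=\spn(u,v)$. On $N$ the form $P$ vanishes only along $\R u$ and $\R v$. So the four forms $\pm P,\pm R$ satisfy condition (i) of Proposition~\ref{prop:obstruction}. They satisfy (ii) with $X=uu^\top+vv^\top$, contrary to exactness.
\end{proof}

\begin{lemma}\label{lem:syzygy}
Let $P_1,P_2\in T$ and $b_i=P_iu$. Then $b_1P_2-b_2P_1=cQ$ as polynomials on $V$, for some linear form $c$.
\end{lemma}

\begin{proof}
We have $b_i(u)=0$ and $P_i(x+\alpha u)=P_i(x)+2\alpha b_i(x)$. So the cubic $\Phi=b_1P_2-b_2P_1$, like $Q$, is invariant under translation along $u$.

We claim that $Q(v)=0$ implies $\Phi(v)=0$. This is clear if $b_1(v)=b_2(v)=0$, so assume by symmetry that $b_1(v)\ne0$. Translate $v$ along $u$ so that $P_1(v)=0$, and pick $R\in L$ with $R(u)=1$. Lemma~\ref{lem:plane} gives $R(v)+\tau P_2(v)\ge0$ for all real $\tau$. Hence $P_2(v)=0$ and $\Phi(v)=0$.

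The form $Q$ is indefinite of rank $n\ge3$. It is therefore irreducible, and its real zeros are Zariski dense in its complex zeros. So $Q$ divides $\Phi$.
\end{proof}

\subsection{Rigidity}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We first show that $n\ge4$. Suppose $n=3$, and let $L'\subseteq L$ be a four-dimensional subspace containing $Q$. Since $Q$ has rank three, the forms of rank at most two in $L'$ make up a projective set of dimension at most two. Each nonzero one vanishes on at most two hyperplanes, while the hyperplanes form a three-dimensional family. So there is a hyperplane on which no nonzero form of $L'$ vanishes identically. Its image under the quadratic map of $L'$ is a convex cone spanning $\R^4$, and so has interior points. This is impossible for a polynomial image of $\R^3$.

Now suppose that $b_1=P_1u\ne0$ for some $P_1\in T$. As $\dim T\ge3$, we can choose $P_2\in T$ outside $\spn(Q,P_1)$. Put $b_2=P_2u$. The space $L$ is exact, so Lemma~\ref{lem:syzygy} gives
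\[
b_1P_2-b_2P_1=cQ .
\]
If $b_2=\gamma b_1$, then the irreducible form $Q$ divides $P_2-\gamma P_1$, contrary to the choice of $P_2$. So $b_1$ and $b_2$ are independent.

The product $cQ$ vanishes on the subspace $b_1=b_2=0$, which has dimension $n-1\ge3$. A subspace on which $Q$ vanishes has dimension at most two. Hence $c=\gamma_2b_1-\gamma_1b_2$ for some scalars $\gamma_i$. Replacing $P_i$ by $P_i-\gamma_iQ$ does not change $b_i$, and gives $b_1P_2=b_2P_1$. Thus
\[
P_1=\ell b_1,\qquad P_2=\ell b_2
\]
for a linear form $\ell$. From $P_iu=b_i$ we get $\ell(u)=2$.

We construct a hyperplane whose image under $(Q,P_1,P_2)$ is not convex. On $\ker\ell$ the form $Q$ has signature $(n-1,1)$, and $F=\{\ell=b_1=b_2=0\}$ has dimension $n-2$. Choose a subspace $F'\subset F$ of dimension $n-3$ on which $Q$ is positive definite. Its $Q$-orthogonal complement in $\ker\ell$ has signature $(2,1)$ and meets $F$ in a line. In this complement choose a plane $E$ that does not contain that line and on which $Q$ is indefinite. Then $b=(b_1,b_2)$ maps $E$ isomorphically to $\R^2$, and $Q(w)=q(b(w))$ on $E$ for an indefinite binary form $q$.

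On the hyperplane $\R u\oplus E\oplus F'$ the map $(Q,P_1,P_2)$ is
\[
\alpha u+w+w'\longmapsto\big(q(b(w))+Q(w'),\ 2\alpha\,b(w)\big).
\]
Its image contains $(-1,y)$ whenever $q(y)<0$, and the convex hull of these points is $\{-1\}\times\R^2$. It does not contain $(-1,y)$ when $q(y)>0$, since then $2\alpha b(w)=y$ forces $q(b(w))>0$. This contradicts HHC.

Hence $Pu=0$ for all $P\in T$. Taking $R\in L$ with $R(u)=1$, we get $Pu=P(u)\,Ru$ for all $P\in L$. The theorem follows with $W=\ker(Ru)$.
\end{proof}

\subsection{Generic spaces}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We begin by finding a simple form. In both cases, $\Sigma=\{D=0,\ \nabla D=0\}$ has codimension at least two in $L$. In case (1) we add to $\Sigma$ the lines corresponding to flexes of the curve and to points of contact of bitangents. A smooth plane curve of degree at least two has only finitely many such points.

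Let $G\in L$ be nonsingular with $\nu(G)=1$, and join $G$ to $-G$ by a path in $L\setminus\Sigma$. Let $Q$ be the form at the infimum of the parameters at which $\nu\ge2$. Then $Q$ is singular and $\nu(Q)\le1$. As $Q\notin\Sigma$, we have $\ker Q=\R u$ with $\varphi(u)\ne0$. Since $Q$ has corank one and is a limit of forms with $\nu\ge2$, we get $\nu(Q)=1$. So $Q$ is simple.

(2) Suppose that $L$ is exact, and let $Q,P_1,P_2$ be a basis of $T$. Since there is no linear syzygy, Lemma~\ref{lem:syzygy} forces $P_1u=P_2u=0$. Then $D$ vanishes on the hyperplane $T$, contrary to its irreducibility.

(1) By Theorem~\ref{thm:BDS}, we only need to show that exactness implies PDLC. Suppose that $L$ is exact and PDLC fails.

We claim that $\varphi$ is onto. By smoothness, every nonzero singular form in $L$ has a one-dimensional kernel that misses $Z$. In particular $Z$ is regular. Also, $L$ contains no nonzero positive semidefinite form, since such a form could be perturbed within $L$ to a positive definite one. Hence $\conv\varphi(V)=L^*$. If $Z=\emptyset$, then Theorem~\ref{thm:converse} gives HHC, so $\varphi(V)$ is convex and the claim follows. If $Z\ne\emptyset$, then $\varphi$ is a submersion at a zero, and the claim follows again.

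Choose $v$ with $\varphi(v)=-\varphi(u)$. Write $T=\spn(Q,P)$, and take $R\in L$ with $R(u)=1$. Then $v\notin\R u$, $Q(v)=P(v)=0$ and $R(v)=-1$. By Lemma~\ref{lem:plane}, the linear form $Pu$ vanishes at $v$ and at all nearby common zeros of $Q$ and $P$. So the map $(Q,P,Pu):V\to\R^3$ is not a submersion at $v$, and there is a nontrivial relation
\[
\alpha\,Qv+\beta\,Pv+\gamma\,Pu=0 .
\]
If $\beta=0$, then $Pu$ is a multiple of $Qv$, because $Qv\neq0$. Since $Q(v)=0$, formula \eqref{eq:schur} gives $D(Q+\tau P)=O(\tau^3)$, so $Q$ is a flex.

If $\beta\ne0$, then $v'=v+(\gamma/\beta)u$ spans the kernel of $\alpha Q+\beta P$, and $Q(v')=P(v')=0$. So $T$ is tangent to the curve at the second point $\alpha Q+\beta P$. Both cases contradict $Q\notin\Sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The case $m\le2$ is Theorem~\ref{thm:BDS}. Let $\mathcal U$ be the semialgebraic set of tuples having a nonsingular combination with $\nu=1$. A tuple having any combination with $\nu=1$ lies in $\overline{\mathcal U}$, as one sees by adding a small multiple of the identity to one $Q_i$. The set $\overline{\mathcal U}\setminus\mathcal U$ has lower dimension, so we may discard it.

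The singular locus of the determinant on all symmetric matrices has codimension three. By Bertini's theorem a generic triple has a smooth curve $D=0$. With Theorem~\ref{thm:generic}(1), this settles $m=3$.

It also follows that $D$ is irreducible for a generic quadruple. A generic quadruple has no linear syzygy, since $x_1^2,\dots,x_4^2$ have none. Let $\mathcal V$ be a nonempty Zariski open set of linearly independent quadruples with both properties. For $m\ge4$ we require $(Q_1,\dots,Q_4)\in\mathcal V$. Then $\mathcal V\cap L^4$ is dense in $L^4$, so it contains a quadruple whose first member is nonsingular with $\nu=1$. By Theorem~\ref{thm:generic}(2) its span is not exact. Hence $L$ is not exact and does not satisfy HHC.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{sec:convex}

In this section $L$ satisfies HHC, $\dim L\ge4$ and $D\not\equiv0$. We first extend Theorem~\ref{thm:rigid} to points at which $D$ changes sign but $\nabla D$ may vanish.

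\begin{lemma}\label{lem:sign}
Let $Q\in L$ have $\nu(Q)=1$ and $\ker Q=\R u$. If $D$ takes both signs in every neighborhood of $Q$, then $\dim Lu=1$.
\end{lemma}

\begin{proof}
Let $B$ be a ball around $Q$ so small that each of its forms has at least $n-1$ positive eigenvalues and at least one negative eigenvalue. Write $D=qr^2$ with $q$ square-free. Then $q$ takes both signs on $B$, and the set $\{q=0,\ \nabla q=0\}$ does not disconnect $B$. So there is $Q'\in B$ with $q(Q')=0$ and $\nabla q(Q')\ne0$. We have $\nu(Q')=1$ and $\ker Q'=\R u'$ for a unit vector $u'$. The order of vanishing of $D$ at $Q'$ is either one or at least three.

In the first case $Q'$ is simple, and $\dim Lu'=1$ by Theorem~\ref{thm:rigid}. In the second case, apply \eqref{eq:schur} at $Q'$. It shows that the linear forms in $Lu'$ vanish at $u'$, and that their restrictions to $W$ form a subspace on which $(Q'_W)^{-1}$ vanishes. This form has signature $(n-1,1)$, so $\dim Lu'\le1$.

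As $B$ shrinks, the line $\R u'$ tends to $\R u$. Hence $\dim Lu\le1$, and $Lu\ne0$ because $D\not\equiv0$.
\end{proof}

Next we show that a segment between good forms cannot cross such a point. If it did, a variable would split off, and the two forms would disagree about a point of $S$ and its mirror image.

\begin{proposition}\label{prop:segment}
Let $S\ne\emptyset$ be defined by a system in $L$. Let $G_0,G_1\in L$ be good for $S$, with $G_0$ nonsingular, and put $G_s=(1-s)G_0+sG_1$. For each $s\in[0,1)$, the form $G_s$ has corank at most one, and $D\le0$ in a neighborhood of $G_s$.
\end{proposition}

\begin{proof}
Fix $e\in S$. By Lemma~\ref{lem:basic}(a), $G_s$ is positive definite on $\ker(G_0e)\cap\ker(G_1e)$ for $s<1$. So it has at least $n-1$ positive eigenvalues. It also has a negative one, since $G_s(e)<0$. This proves the first claim.

Suppose that the second claim fails, and let $s$ be the least parameter with $G_s\in\overline{\{D>0\}}$. Then $0<s<1$, since $D(G_0)<0$. The polynomial $s'\mapsto D(G_{s'})$ is not identically zero and is nonpositive on $[0,s)$. So $D$ takes both signs near $G_s$. Hence $\nu(G_s)=1$ and $\ker G_s=\R u$ for some $u\neq 0$.

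By Lemma~\ref{lem:sign}, there are nonzero linear forms $a$ on $L$ and $t$ on $V$ such that $Pu=a(P)\,t$ for all $P\in L$. Since $a(G_s)=0$ and $a(G_0)\ne0$, the numbers $a(G_0)$ and $a(G_1)$ are nonzero and have opposite signs.

\begin{itemize}
\item Suppose $t(u)=0$. By Lemma~\ref{lem:basic}(b), $G_0$ and $G_1$ are positive semidefinite on $\ker t$, and the zero set of $G_0$ there is $\R u$. So $G_s$ is positive definite on a complement of $\R u$ in $\ker t$, and the same is true for every $P\in L$ near $G_s$. Since $Pu$ vanishes on $\ker t$, such a $P$ is positive semidefinite on $\ker t$. As $P(e)<0$, we get $\nu(P)=1$ and $D(P)\le0$. This contradicts the choice of $s$.

\item Suppose $t(u)\ne0$. Then $V=\R u\oplus\ker t$ is orthogonal for every form in $L$. So all these forms are invariant under the reflection $\rho(\alpha u+w)=-\alpha u+w$, where $w\in\ker t$. Rename $G_0,G_1$ as $G^-,G^+$ so that $G^-(u)<0<G^+(u)$. By Lemma~\ref{lem:basic}(a), $G^-$ is positive semidefinite on $\ker t$.

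The set $S$ is open in the chart $g=1$, so it spans $V$. Hence it contains a point $x=\alpha u+w$ with $g(\rho x)\ne0$. Then $\rho x/g(\rho x)\in S$. By Lemma~\ref{lem:basic}(c), the numbers $G^-(x,\rho x)$ and $G^+(x,\rho x)$ are nonzero and have the same sign. But
\[
G^-(x,\rho x)=G^-(w)-\alpha^2G^-(u)\ge0,\qquad G^+(x,\rho x)=G^+(x)-2\alpha^2G^+(u)<0 .
\]
\end{itemize}
So both cases are impossible.
\end{proof}

\begin{proposition}\label{prop:hyperbolic}
Let $G\in L$ be nonsingular with $\nu(G)=1$, and let $G(e)<0$. Then $p_L$ is hyperbolic with respect to $G$. If $P$ lies in the corresponding hyperbolicity cone $\Lambda(G)$ and $P(e)<0$, then $\nu(P)=1$.
\end{proposition}

\begin{proof}
Put $h=Ge$. Up to a nonzero constant, the determinant of the restriction of $P$ to $\ker h$ is $h^\top\adj(P)h$, so it is divisible by $d$. This determinant is hyperbolic with respect to $G$, because $G$ is positive definite on $\ker h$. Hence $d$ is hyperbolic with respect to $G$. So is $p_L$, since no linear factor of $D$ vanishes at $G$.

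Let $O$ be the set of forms $P$ with $P(e)<0$ in the component of $\{p_L\ne0\}$ containing $G$. It is open and convex, and its closure contains every $P\in\Lambda(G)$ with $P(e)<0$. So it suffices to show that $\nu=1$ on $O$.

Let $O_1\subseteq O$ consist of the nonsingular forms with $\nu=1$, and let $O_2\subseteq O$ consist of the forms with $\nu\ge2$. These sets are open, and their union is dense in $O$. Suppose that $O_2\ne\emptyset$.

Let $\Sigma$ be the union of two algebraic sets: the singular locus of the square-free part of $D$, and the common zero set of the quotients of the $n\times n$ minors by $d$. Both have codimension at least two. So $O\setminus\Sigma$ is connected, and it contains a form $Q\in\overline{O_1}\cap\overline{O_2}$. This form is singular and has $\nu(Q)=1$. Since $d(Q)\ne0$ and $Q\notin\Sigma$, its kernel is a line $\R u$. The nonsingular forms of $O_2$ near $Q$ have $\nu=2$, so $D$ takes both signs near $Q$.

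By Lemma~\ref{lem:sign}, the set $\{P\in L:Pu=0\}$ is a hyperplane $\{a=0\}$ through $Q$, and $a$ divides $D$. As $Q\notin\Sigma$, no other irreducible factor of $D$ vanishes at $Q$. The sign change then forces $a$ to have odd multiplicity. Thus $p_L(Q)=0$, contrary to $Q\in O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix $e\in S$. Suppose first that some nonsingular $G\in L$ is good for $S$, and put $\Lambda=\Lambda(G)$. We show that a form $Q\in L$ that is negative on $S$ is good for $S$ if and only if $Q\in\Lambda$.

Let $Q$ be good, and apply Proposition~\ref{prop:segment} to the half-open segment $[G,Q)$. The polynomial $d$ has no zero on it, since the corank there is at most one. A linear factor of odd multiplicity has no zero on it either, since $D$ takes both signs near every zero of such a factor. Hence $p_L\ne0$ on $[G,Q)$, and $Q\in\Lambda$.

Conversely, let $Q\in\Lambda$. All forms on the segment $[G,Q]$ are negative on $S$, and they have $\nu=1$ by Proposition~\ref{prop:hyperbolic}. So $Q$ is good by Lemma~\ref{lem:basic}(d).

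Now suppose instead that $L$ contains a form $R\succ0$. Let $S^\varepsilon\subseteq S$ be defined by the system $Q_i+\varepsilon R$, and choose $\varepsilon_0>0$ such that $e\in S^\varepsilon$ for $0<\varepsilon<\varepsilon_0$. Normalize all multipliers by $\sum_i\lambda_i=1$.

For $\lambda\in\Omega$, the form $Q_\lambda+\varepsilon R$ is positive definite on $\ker(Q_\lambda e)$ and negative on $S^\varepsilon$. So it is nonsingular with $\nu=1$. It is good for $S^\varepsilon$, by Lemma~\ref{lem:basic}(d) applied to the segment joining it to $Q_\lambda$.

Fix $\lambda^0\in\Omega$. Every irreducible factor of $p_L$ divides $D$, so the nonsingular forms $Q_{\lambda^0}+\varepsilon R$ with $0<\varepsilon<\varepsilon_0$ all determine the same hyperbolicity cone $\Lambda$. The first part of the proof, applied to $S^\varepsilon$, shows that $Q_\lambda+\varepsilon R\in\Lambda$ for every $\lambda\in\Omega$. Letting $\varepsilon\to0$ gives $Q_\lambda\in\Lambda$.

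Conversely, let $\lambda\ge0$ be normalized with $Q_\lambda\in\Lambda$. The segment from $Q_{\lambda^0}$ to $Q_\lambda$ lies in $\Lambda$ and consists of forms that are negative on $S$. By Proposition~\ref{prop:hyperbolic} and Lemma~\ref{lem:basic}(d), $\lambda\in\Omega$.
\end{proof}

\end{document}
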